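# Detection Boundary against High Dimensional Free Alternatives with a Predetermined Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for the overall significance of $p$ strongly exogenous, independent standard normal regressors in a model that also contains a fixed number of predetermined controls. The errors are homoskedastic martingale differences with bounded kurtosis. The controls are well conditioned and explain at most a fraction $\rho<1$ of the signal. We show that one such control destroys the usual detection boundary $\sqrt p/n$ for the signal-to-noise ratio. When $p\to\infty$ and $p/n\to c<\infty$ with $\rho c<1$, the minimax boundary is $p/n$ for $p\le n^{1/2}$, $\sqrt p/n^{3/4}$ for $n^{1/2}\le p\le n^{3/4}$, and $(p/n)^{3/2}$ for larger $p$. When $\rho c>1$, no test guarantees nontrivial power at any signal strength. For Gaussian errors and $n^{1/2}\ll p\ll n^{3/4}$, we obtain the exact asymptotic maximin power. It is approached by a screened test for a downward trend in the residual variance.

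Keywords: High-dimensional linear model; weak exogeneity; minimax testing; power envelope

JEL classification: C12, C22, C55

## 1 Introduction

When many regressors each carry little information, their joint significance can be tested long before their coefficients can be estimated. With $n$ observations on $p=O(n)$ independent Gaussian regressors, estimation needs a signal-to-noise ratio of order $p/n$, whereas detection needs only $\sqrt p/n$; see Ingster et al. (2010). Quadratic tests for such dense signals were developed by Goeman et al. (2006) and Zhong and Chen (2011), among others.

He, Jaidee and Gao (2020), henceforth HJG, extend this theory to time series. Their test has nontrivial power at the rate $\sqrt p/n$ against *free* alternatives, whose direction is unrelated to the spectrum of the sample covariance matrix. The tested regressors are strongly exogenous, but the controls may respond to past errors. In their Section 2.3, a control is a moving average of past errors, with nonrandom summable coefficients, plus an exogenous shock. They leave weaker exogeneity conditions open. (The journal version is He et al., 2023. Our comparisons and statement numbers refer to the working paper.)

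We ask whether any test retains this rate when the controls are merely predetermined. A leading example is a forecast of the response, as in the regressions of Fair and Shiller (1990). The answer is negative, even with a single control, independent Gaussian regressors and Gaussian errors.

To see why, let the control be the forecast of a Bayesian who learns the coefficients in real time. The forecast errors are unpredictable, so the data look as if the control had coefficient one and the regressors were irrelevant. The only trace of the alternative is that the forecaster improves, which makes the residual variance fall over time. We prove that every control that hides the signal from certain moment tests leaves this trace, once the signal is strong enough. We also show how a forecaster with suitable private information can erase the trace of a weaker signal.

These arguments give matching bounds, with changes of regime at $p=n^{1/2}$ and $p=n^{3/4}$. When $p$ is proportional to $n$, as in HJG, every vanishing signal-to-noise ratio can be hidden. For $n^{1/2}\ll p\ll n^{3/4}$ and Gaussian errors, the bounds match in the constant as well.

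The closest earlier work concerns estimation. Mikusheva and Sølvsten (2023) show that feedback into one regressor can make least squares inconsistent when there are many autocorrelated regressors, and they correct the bias for linear feedback of finite order. Khamaru et al. (2021) prove lower bounds for estimating one coefficient, using a design in which one regressor is built from running ridge estimates of the other coefficients; see also Lattimore (2023). Our forecaster uses the same basic device. Lin et al. (2023) show that a few adaptive regressors cost only logarithmic factors when the other regressors are drawn independently of them and the dimension is below about $\sqrt n$. To our knowledge, neither the boundary nor the power envelope below has been obtained before.

Section 2 states the results and Section 3 proves them. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_Z$ for the projection on the columns of $Z$. The standard normal distribution function is $\Phi$. The relations $a_n\ll b_n$ and $a_n\sim b_n$ mean that $a_n/b_n$ tends to $0$ and $1$, respectively.

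## 2 Asymptotic theory

We observe $(y_t,z_t,x_t)$, $t=1,\dots,n$, from the model

$$y_t=z_t^T\theta+x_t^T\beta+\varepsilon_t,\qquad\text{that is,}\qquad Y=Z\theta+X\beta+\epsilon .$$

The coefficients $\theta\in\mathbb R^d$ and $\beta\in\mathbb R^p$ are unknown and nonrandom, and the null hypothesis is $\beta=0$. The model may change with $n$. The integer $d\ge1$, the level $\alpha\in(0,1)$ and a constant $\kappa\ge3$ are fixed.

**Assumption 1.** The $x_t$ are independent $\mathcal N(0,I_p)$ vectors, $p\to\infty$, and $p/n\to c\in[0,\infty]$.

**Assumption 2.** For some filtration $\{\mathcal F_t\}$ and some unknown $\sigma>0$:

(a) $X$ is $\mathcal F_0$-measurable, $z_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable.

(b) $\mathbb E[\varepsilon_t|\mathcal F_{t-1}]=0$, $\mathbb E[\varepsilon_t^2|\mathcal F_{t-1}]=\sigma^2$ and $\mathbb E[\varepsilon_t^4|\mathcal F_0]\le\kappa\sigma^4$.

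(c) With probability tending to one, the eigenvalues of $Z^TZ/n$ lie in $[1/\kappa,\kappa]$.

We call the errors *Gaussian* if $\varepsilon_t$ is $\mathcal N(0,\sigma^2)$ and independent of $\mathcal F_{t-1}$. A test is *asymptotically correct* if its rejection probability is at most $\alpha+o(1)$ along every sequence of null models satisfying Assumptions 1 and 2.

No test can work if a control equals $x_t^T\beta$. Alternatives are therefore also required to satisfy an identification condition, for a given $\rho\in[0,1)$.

**Assumption 3.** $\|P_ZX\beta\|^2\le(\rho+o_{\mathbb P}(1))\|X\beta\|^2$.

With $\rho=0$, the controls are asymptotically uncorrelated with the signal. No separate freeness condition is needed: for this design and $0<c<\infty$, every nonrandom direction is free, as HJG observe.

### 2.1 Test statistics under the null hypothesis

Let $\widehat\theta=(Z^TZ)^{-1}Z^TY$, $e=Y-Z\widehat\theta$, $\widehat\sigma^2=\|e\|^2/n$ and $\bar Z=Z/\sqrt n$. Split the sample into a fixed number $J$ of consecutive blocks whose lengths differ by at most one. The subscripts $i,j,k$ on a vector or matrix select the rows of a block. Put

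$$N=n/J,\qquad U_j=X_j/\sqrt N,\qquad M_{ki}=U_kU_i^T .$$

When $p\ll n$, the matrix $M_{ki}$ approximately fits a series on the regressors in block $i$ and extrapolates the fit to block $k$. Define

$$T_1=\max_{i<k}\frac{\|(\bar Z_k-M_{ki}\bar Z_i)^Te_k\|}{\widehat\sigma},\qquad T_2=\max_{i<k}\frac{|e_k^TM_{ki}e_i|}{\widehat\sigma^2\sqrt p},$$

$$T_3=\frac{\sum_j\pi_j\|e_j\|^2}{\widehat\sigma^2\,(2N\sum_j\pi_j^2)^{1/2}},\qquad T_4=\frac{\|X^Te\|^2}{\widehat\sigma^2np},$$

where $\pi_j=(J+1)/2-j$.

The statistic $T_1$ checks the residuals against changes in the relation between controls and regressors. The statistic $T_2$ is a block version of the HJG statistic, and $T_4$ is an uncentered version. Finally, $T_3$ measures a downward trend in the variance, in the manner of Goldfeld and Quandt (1965) and Breusch and Pagan (1979).

When $0<c<\infty$ and $\rho c<1$, we use a different split. Fix $\rho_1\in(\rho,\min\{1,1/c\})$. Let block 1 contain the first $m=\lfloor\rho_1p\rfloor$ observations and block 2 the rest. With $M=X_2X_1^T(X_1X_1^T)^{-1}$, put

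$$T_5=\min_{\vartheta:\ \|Z(\vartheta-\widehat\theta)\|^2\le\|e\|^2\log n}\ \frac{\|Y_2-Z_2\vartheta-M(Y_1-Z_1\vartheta)\|^2}{(n-m)\widehat\sigma^2}.$$

**Proposition 1** (Null behavior)**.** *Suppose Assumptions 1 and 2 hold and $\beta=0$.*

*(i) If $c=0$, then $T_1,\dots,T_4$ are $O_{\mathbb P}(1)$. There is a constant $C_\alpha$, depending only on $\alpha,d,\kappa,J$, such that $\mathbb P(\max_{l\le4}T_l>C_\alpha)\le\alpha+o(1)$. For Gaussian errors, $T_3\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) If $0<c<\infty$ and $\rho c<1$, then $T_5\ge1-o_{\mathbb P}(1)$.*

Hence an asymptotically correct test rejects when

$$\max_{l\le4}T_l>C_\alpha\ \text{ with }J=3\quad(c=0),\qquad\qquad T_5<\frac12\Big(1+\frac{1-\rho_1}{1-\rho}\Big)\quad(c>0). \tag{2.1}$$

### 2.2 The detection boundary

Let $b_n=\sqrt p/n^{3/4}$ and

$$R_n=\begin{cases}p/n,& p\le n^{1/2},\\ b_n,& n^{1/2}<p\le n^{3/4},\\ (p/n)^{3/2},& p>n^{3/4}.\end{cases}$$

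**Theorem 1** (Detection boundary)**.** *Suppose Assumption 1 holds, let $\rho\in[0,1)$, and consider alternatives satisfying Assumptions 2 and 3.*

*(i) Let $c<\infty$ and $0<r_n\ll R_n$. Every asymptotically correct test has power at most $\alpha+o(1)$ along some sequence of alternatives with $\|\beta\|^2/\sigma^2\sim r_n$.*

*(ii) Let $c<\infty$ and $\rho c<1$. The power of the test (2.1) tends to one along every sequence of alternatives with $\|\beta\|^2/\sigma^2\gg R_n$.*

*(iii) Let $c=\infty$ or $\rho c>1$. Then the conclusion of (i) holds for every positive sequence $r_n$.*

*Parts (i) and (iii) remain true when both hypotheses are restricted to Gaussian errors.*

The boundary exceeds $\sqrt p/n$ by the factors $\sqrt p$, $n^{1/4}$ and $p/\sqrt n$ in the three regimes. This loss already occurs with $d=1$ and $\rho=0$. We do not determine whether strong signals are detectable when $\rho c=1$.

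*Remark 1* (Heteroskedasticity). Let $c=0$, and enlarge the null to allow conditional variances that are functions of $X$ and equal $1+o_{\mathbb P}(1)$ uniformly in $t$. Then the conclusion of (i) holds for all $r_n\ll p/n$. Thus every gain over the estimation rate relies on homoskedasticity.

In the proportional regime, the control in the lower bound is close in form to those of HJG.

**Corollary 1** (Linear feedback)**.** *Suppose Assumption 1 holds with $0<c<\infty$, and let $0<r_n\to0$. The alternatives in Theorem 1(i) can be chosen with $\rho=0$, Gaussian errors, and a single nonconstant control*

$$z_t=\sum_{l=1}^{t-1}\psi_t(l)\varepsilon_{t-l}+v_t .$$

*Here the $\psi_t(l)$ are functions of $X$, the pair $(X,\mathbf v)$ with $\mathbf v=(v_1,\dots,v_n)^T$ is independent of the errors, and $\lambda_{\max}(\mathbb E[\mathbf v\mathbf v^T|X])=o_{\mathbb P}(n)$.*

The last property is condition (2.10) of HJG. Their power result, Theorem 5, therefore has no counterpart for any test once the moving average coefficients may depend on time and on the regressors.

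### 2.3 Exact power in the middle regime

For an even $J\ge4$, consider the test that rejects when

$$T_3>\Phi^{-1}(1-\alpha)\quad\text{or}\quad\max(T_1,T_2)>\log n. \tag{2.2}$$

The second condition is a screen of vanishing size, as in the power enhancement principle of Fan et al. (2015).

**Theorem 2** (Maximin power)**.** *Suppose Assumption 1 holds with $n^{1/2}\ll p\ll n^{3/4}$, and restrict both hypotheses to Gaussian errors. For $h>0$ and $\rho\in[0,1)$, consider alternatives satisfying Assumptions 2 and 3 with $\|\beta\|^2/\sigma^2\sim h^2b_n$. Put*

$$\nu=\frac{(1-\rho)^2h^4}{\sqrt{24}} .$$

*(i) Every asymptotically correct test has power at most $\Phi(\Phi^{-1}(\alpha)+\nu)+o(1)$ along some such sequence of alternatives.*

*(ii) The test (2.2) has asymptotic size $\alpha$. Along every such sequence its power is at least $\Phi(\Phi^{-1}(\alpha)+(1-2/J)\nu)-o(1)$.*

Since $J$ is arbitrary, the asymptotic maximin power over all tests equals $\Phi(\Phi^{-1}(\alpha)+\nu)$. The test (2.2) uses neither $h$ nor $\rho$.

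## 3 Proofs

The statistics are scale invariant, so we take $\sigma=1$ in Sections 3.1 and 3.3. We use two standard facts about Gaussian matrices.

First, the singular values of a $k\times l$ standard normal matrix with $k\ge l$ lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). In particular, when $c=0$,

$$\max_j\|U_j^TU_j-I_p\|=O_{\mathbb P}(\sqrt{p/n}). \tag{3.1}$$

Second, if $c<\infty$ and the nonrandom weights $\omega_t$ sum to zero, then

$$\Big\|\sum_t\omega_tx_tx_t^T\Big\|=O_{\mathbb P}\big(\sqrt{np}\,\max_t|\omega_t|\big). \tag{3.2}$$

To verify this, take $\max_t|\omega_t|=1$. The quadratic form at a unit vector $v$ is $\sum_t\omega_t\{(x_t^Tv)^2-1\}$. By Bernstein's inequality, its modulus exceeds $u$ with probability at most $2\exp\{-c_0\min(u^2/n,u)\}$, for an absolute constant $c_0>0$. A union bound over a $1/4$-net of at most $9^p$ unit vectors gives (3.2).

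### 3.1 Proof of Proposition 1

Call a vector or matrix *predictable* if its row for date $t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 1.** *Let Assumption 2 hold. If $f$ is predictable and $\|f\|=O_{\mathbb P}(a_n)$ for nonrandom $a_n$, then $f^T\epsilon=O_{\mathbb P}(a_n)$. If $A$ is symmetric and $\mathcal F_0$-measurable, then given $\mathcal F_0$ the form $\epsilon^TA\epsilon$ has mean $\operatorname{tr}A$ and variance at most $2\kappa\|A\|_F^2$.*

*Proof.* Replace $f_t$ by $f_t\mathbb 1(\sum_{s\le t}f_s^2\le K^2)$. Chebyshev's inequality then gives $\mathbb P(|f^T\epsilon|>uK,\ \|f\|\le K)\le u^{-2}$, which proves the first claim.

For the second, $\epsilon^TA\epsilon-\operatorname{tr}A$ is the sum of the martingales $\sum_tA_{tt}(\varepsilon_t^2-1)$ and $2\sum_{s<t}A_{st}\varepsilon_s\varepsilon_t$. Their variances are at most $\kappa\sum_tA_{tt}^2$ and $2\sum_{s\ne t}A_{st}^2$. □

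We record a decomposition that holds under both hypotheses. Let $S=n\|\beta\|^2$ and $\zeta=\sqrt n(\widehat\theta-\theta)$. Then

$$e=\epsilon+g,\qquad g=X\beta-\bar Z\zeta=(I-P_Z)X\beta-P_Z\epsilon .$$

We have $\|X\beta\|^2=(1+o_{\mathbb P}(1))S$. By Lemma 1 and Assumption 2(c), $\|P_Z\epsilon\|=O_{\mathbb P}(1)$ and $\|\zeta\|+\|g\|=O_{\mathbb P}(1+\sqrt S)$. Write $G_j=\|g_j\|^2$. Applying Lemma 1 to $X_j\beta$ and to the columns of $\bar Z_j$ gives

$$\|e_j\|^2=\|\epsilon_j\|^2+G_j+O_{\mathbb P}(1+\sqrt S),\qquad\|\epsilon_j\|^2=N+O_{\mathbb P}(\sqrt n). \tag{3.3}$$

*Proof of Proposition 1.* Here $S=0$, so $\|g\|=O_{\mathbb P}(1)$ and $\widehat\sigma^2\xrightarrow{P}1$.

(i) The matrix $\bar Z_k-M_{ki}\bar Z_i$ is predictable and has norm $O_{\mathbb P}(1)$, so $T_1=O_{\mathbb P}(1)$.

By Lemma 1, $\|U_j^T\epsilon_j\|=O_{\mathbb P}(\sqrt p)$. Since $M_{ki}\epsilon_i$ is predictable, $\epsilon_k^TM_{ki}\epsilon_i=O_{\mathbb P}(\sqrt p)$. The terms involving $g$ obey the same bound by the Cauchy–Schwarz inequality. Thus $T_2=O_{\mathbb P}(1)$.

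The claims for $T_3$ follow from (3.3), $\sum_j\pi_j=0$ and, for Gaussian errors, the central limit theorem. Also $\mathbb E\|X^T\epsilon\|^2=np$ and $\|X^Tg\|^2=O_{\mathbb P}(n)$, so $T_4=O_{\mathbb P}(1)$. Outside events of vanishing probability, the constants in all these bounds depend only on $d,\kappa,J$. This gives $C_\alpha$.

(ii) Since $\rho_1<1$, we have $\|M\|=O_{\mathbb P}(1)$. The vector in the numerator of $T_5$ is $\epsilon_2-f$, where

$$f=M\epsilon_1+(\bar Z_2-M\bar Z_1)\sqrt n(\vartheta-\theta).$$

Uniformly over the feasible $\vartheta$, we have $\sqrt n\|\vartheta-\theta\|=O_{\mathbb P}(\sqrt{n\log n})$. Lemma 1, applied to $M\epsilon_1$ and to the columns of $\bar Z_2-M\bar Z_1$, gives $f^T\epsilon_2=o_{\mathbb P}(n)$ uniformly. As $n-m$ is of order $n$,

$$\|\epsilon_2-f\|^2\ge\|\epsilon_2\|^2-2f^T\epsilon_2=(n-m)(1+o_{\mathbb P}(1)).\qquad\square$$

### 3.2 Proofs of the lower bounds

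Fix $\rho\in(0,1)$ for now, and put

$$\tau=r_n/p,\qquad a=(1-\rho)r_n,\qquad\lambda=p/a,\qquad V_t=\sum_{s\le t}x_sx_s^T .$$

Note that $\tau^{-1}+\rho\lambda=\lambda$.

Draw $\beta$ from $\mathcal N(0,\tau I_p)$ independently of $X$, and let $y_t=x_t^T\beta+\varepsilon_t$ with independent standard normal errors. A forecaster knows $X$. Just before date $t$, the forecaster receives the private signal

$$\eta_t=H_t^{1/2}\beta+\xi_t .$$

The $\xi_t$ are independent $\mathcal N(0,I_p)$ noises, and the $H_t$ are nonnegative definite functions of $X$ to be chosen. Denote the joint law by $\Pi$.

Given $X$, $\eta_1,\dots,\eta_t$ and $y_1,\dots,y_{t-1}$, the vector $\beta$ is normal with covariance and mean

$$\Sigma_t=\Big(\tau^{-1}I_p+\sum_{s\le t}H_s+V_{t-1}\Big)^{-1},\qquad\widehat\beta_t=\Sigma_t\Big(\sum_{s\le t}H_s^{1/2}\eta_s+\sum_{s<t}x_sy_s\Big).$$

Define

$$\mu_t=x_t^T\widehat\beta_t,\qquad w_t=x_t^T\Sigma_tx_t,\qquad z_t=\mu_t/\sqrt{\rho r_n}.$$

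For each fixed $\beta$, this is an alternative with $\theta=0$, $\sigma=1$ and one predetermined control. The next lemma reduces the lower bounds to making $w_t$ nearly constant in $t$.

**Lemma 2** (Reduction)**.** *Suppose that $\sum_tw_t/(na)\xrightarrow{P}1$. Suppose also that there are nonrandom $w\ge0$ and $\delta_t\ge-w$ with $\max_t|\delta_t|\to0$ and*

$$\sum_t(w_t-w-\delta_t)^2\xrightarrow{P}0,\qquad\sum_t\frac{\delta_t^2}{2(1+w)^2}\to\nu_0^2$$

*for some $\nu_0\in[0,\infty)$. Then every test that is asymptotically correct under Gaussian errors has power at most $\Phi(\Phi^{-1}(\alpha)+\nu_0)+o(1)$ along some sequence of these alternatives that satisfies Assumptions 2 and 3 and $\|\beta\|^2\sim r_n$.*

*Proof. Step 1: the control is admissible.* Let $D_t=\tau I_p-\Sigma_t$, so that $0\preceq D_t\preceq\tau I_p$. Given $X$, the vectors $\mu$ and $X\beta$ are jointly centered normal. Since $\widehat\beta_t$ is a martingale,

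$$\operatorname{cov}(\mu_s,\mu_t|X)=x_s^TD_{\min(s,t)}x_t,\qquad\operatorname{cov}(\mu_s,x_t^T\beta|X)=x_s^TD_sx_t .$$

Now $\sum_t(x_s^TD_sx_t)^2\le\tau^2\|X\|^2\|x_s\|^2$. So these two covariance matrices, and that of $X\beta$, have squared Frobenius norm at most

$$2\tau^2\|X\|^2\|X\|_F^2=(nr_n)^2\,O_{\mathbb P}(1/n+1/p). \tag{3.4}$$

For jointly centered normal vectors $u,v$,

$$\operatorname{var}(u^Tv)\le\|\operatorname{cov}u\|_F\|\operatorname{cov}v\|_F+\|\operatorname{cov}(u,v)\|_F^2 .$$

Both $\|\mu\|^2$ and $\mu^TX\beta$ have conditional mean $\tau\|X\|_F^2-\sum_tw_t$. Therefore both equal $(\rho+o_{\mathbb P}(1))nr_n$, while $\|X\beta\|^2=(1+o_{\mathbb P}(1))nr_n$. Under $\Pi$, it follows that

$$\frac{Z^TZ}n\xrightarrow{P}I_d,\qquad\frac{\|P_ZX\beta\|^2}{\|X\beta\|^2}\xrightarrow{P}\rho,\qquad\frac{\|\beta\|^2}{r_n}\xrightarrow{P}1. \tag{3.5}$$

If $d>1$, append an intercept and $d-2$ independent standard normal columns, all with coefficient zero. By (3.4) they are asymptotically orthogonal to $\mu$ and $X\beta$, so (3.5) still holds.

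*Step 2: the mixture is close to a null model.* For variances $\sigma_t^2$ that are functions of $X$, define a law $\mathbb Q[\sigma_t^2]$ as follows. Draw $X$. At each date, draw $\eta_t$ from its $\Pi$-conditional law given $X$ and the earlier signals and responses, and then draw $y_t$ from $\mathcal N(\mu_t,\sigma_t^2)$.

Integrating $\beta$ out of $\Pi$ gives exactly $\mathbb Q[1+w_t]$. On the other hand, $\mathbb Q[1+w]$ is a null model with Gaussian errors, error variance $1+w$, and coefficient $\sqrt{\rho r_n}$ on $z_t$.

Given $X$, the Kullback–Leibler divergence of $\mathbb Q[1+w_t]$ from $\mathbb Q[1+w+\delta_t]$ is at most $\frac12\sum_t(w_t-w-\delta_t)^2$. This uses $x-1-\log x\le(x-1)^2/x$ and the fact that all variances are at least one. By Pinsker's inequality and bounded convergence, the total variation distance between these laws tends to zero.

The likelihood ratio of $\mathbb Q[1+w+\delta_t]$ to $\mathbb Q[1+w]$ is a product of normal density ratios in the independent variables $y_t-\mu_t$. By a Taylor expansion and the central limit theorem, its logarithm converges to $\mathcal N(-\nu_0^2/2,\nu_0^2)$ under $\mathbb Q[1+w]$. The laws are thus mutually contiguous, and (3.5) shows that the null model satisfies Assumption 2(c). The Neyman–Pearson lemma and Le Cam's third lemma bound the rejection probability under $\Pi$ by $\Phi(\Phi^{-1}(\alpha)+\nu_0)+o(1)$.

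*Step 3: nonrandom coefficients.* Choose events $A_n$ with $\Pi(A_n)\to1$ on which the errors in (3.5) are bounded by a sequence tending to zero. By Markov's inequality, the set of $\beta$ with $\Pi(A_n^c|\beta)\le\Pi(A_n^c)^{1/2}$ has prior probability tending to one. It therefore contains a point at which the power exceeds its prior average by at most $o(1)$. □

Our first forecaster receives a single isotropic signal.

**Lemma 3** (Linear learning curve)**.** *Let $c<\infty$, $r_n\ll p/n$ and $a/b_n\to a_0<\infty$. Take $H_1=\rho\lambda I_p$ and $H_t=0$ for $t>1$. Then the conditions of Lemma 2 hold with $\nu_0=a_0^2/\sqrt{24}$.*

*Proof.* Let $\gamma=n/\lambda=na/p$, which tends to zero. We have $\Sigma_t=(\lambda I_p+V_{t-1})^{-1}$ and $\|V_n\|=O_{\mathbb P}(n)$. Hence $\max_t\|\lambda\Sigma_t-I_p\|\xrightarrow{P}0$, which gives $\sum_tw_t/(na)\xrightarrow{P}1$. Moreover,

$$\Big|w_t-\frac{\|x_t\|^2}{\lambda}+\frac{x_t^TV_{t-1}x_t}{\lambda^2}\Big|\le\frac{\|V_n\|^2\|x_t\|^2}{\lambda^3}.$$

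The variable $\|x_t\|^2/\lambda$ has mean $a$ and variance $2a^2/p$. The variable $x_t^TV_{t-1}x_t$ is a product of independent $\chi^2_p$ and $\chi^2_{t-1}$ variables, so it has mean $(t-1)p$ and variance $O(n^2p)$. Therefore

$$\sum_t\Big(w_t-a+\frac{a^2(t-1)}p\Big)^2=O_{\mathbb P}\Big(\frac{na^2}p+na^2\gamma^4\Big)=O_{\mathbb P}\big(a\gamma+\gamma^2(a/b_n)^4\big)\xrightarrow{P}0 .$$

Take $w=a-a^2(n-1)/(2p)$ and $\delta_t=(a^2/p)\{(n+1)/2-t\}$. For large $n$, both $w$ and $w+\delta_t$ are positive. Also $w\to0$, $\max_t|\delta_t|\le a\gamma\to0$ and $\sum_t\delta_t^2\to a_0^4/12$. □

Our second forecaster starts out slightly better informed about the early regressors than about the late ones. A fixed point argument makes this advantage offset the later learning.

**Lemma 4** (Flat learning curve)**.** *Let $c<\infty$ and $r_n\ll(p/n)^{3/2}$. There is a choice of $H_1$, with $H_t=0$ for $t>1$, for which the conditions of Lemma 2 hold with $\nu_0=0$, and $\max_t\|\lambda\Sigma_t-I_p\|\xrightarrow{P}0$.*

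*Proof. Step 1: choice of weights.* Let $f(x)=1/(\lambda+x)$ on $[-\lambda/2,\lambda/2]$, extended continuously by constants. This function is nonincreasing, takes values in $[2/(3\lambda),2/\lambda]$, and has Lipschitz constant $4/\lambda^2$. Define

$$\mathcal K=\Big\{\omega\in\mathbb R^n:\ \sum_t\omega_t=0,\ \max_t|\omega_t|\le9n/p\Big\},$$

and for $\omega\in\mathcal K$ let

$$B=\sum_s\omega_sx_sx_s^T,\qquad q_t(\omega)=\mathbb E\operatorname{tr}f(B+V_{t-1})\in[2a/3,\,2a].$$

Adding $V_{t-1}$ to $B$ lowers no ordered eigenvalue, and the increases sum to $\operatorname{tr}V_{t-1}$. So $0\le q_1-q_t\le4np/\lambda^2$, and hence $0\le1/q_t-1/q_1\le9n/p$. It follows that the continuous map

$$\omega\mapsto\Big(\frac1n\sum_s\frac1{q_s(\omega)}-\frac1{q_t(\omega)}\Big)_{t\le n}$$

sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. This gives a nonrandom $\omega\in\mathcal K$ and a number $w\in[2a/3,2a]$ with

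$$\omega_t+1/q_t=1/w\qquad\text{for all }t. \tag{3.6}$$

*Step 2: choice of signal.* Let $H_1$ be the positive part of $\rho\lambda I_p+B$. By (3.2) and $\max_t\|x_t\|^2=O_{\mathbb P}(p+\log n)$,

$$\|B\|+\|V_n\|+\max_t|\omega_t|\|x_t\|^2=O_{\mathbb P}(n^{3/2}p^{-1/2})=o_{\mathbb P}(\lambda). \tag{3.7}$$

With probability tending to one, therefore, $H_1=\rho\lambda I_p+B$ and $\Sigma_t=(\lambda I_p+B+V_{t-1})^{-1}$. This proves the last claim of the lemma, and also $\sum_tw_t/(na)\xrightarrow{P}1$.

*Step 3: concentration.* The matrix $B_t=B+V_{t-1}-\omega_tx_tx_t^T$ is independent of $x_t$. Put $Q_t=x_t^Tf(B_t)x_t$. Then

$$\mathbb E\{Q_t-\operatorname{tr}f(B_t)\}^2\le8p/\lambda^2 .$$

By interlacing, a symmetric rank one perturbation changes $\operatorname{tr}f$ by at most $2/\lambda$. In particular, $|\operatorname{tr}f(B_t)-\operatorname{tr}f(B+V_{t-1})|\le2/\lambda$. Also, replacing one $x_s$ changes $\operatorname{tr}f(B+V_{t-1})$ by at most $4/\lambda$, so the Efron–Stein inequality bounds its variance by $8n/\lambda^2$. Together these give

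$$\sum_t\mathbb E(Q_t-q_t)^2=O(n^2/\lambda^2)\to0 .$$

By (3.7), with probability tending to one all $B_t$ and $B+V_{t-1}$ have norm at most $\lambda/2$. The Sherman–Morrison formula then gives $1/w_t=\omega_t+1/Q_t$. Comparing with (3.6),

$$|w_t-w|=\frac{w_t}{Q_t}\cdot\frac w{q_t}\,|Q_t-q_t|\le9|Q_t-q_t| .$$

Thus the conditions of Lemma 2 hold with $\delta_t=0$. □

*Proof of Theorem 1(i), Theorem 1(iii) and Theorem 2(i).* First let $\rho>0$.

For Theorem 1(i), use Lemma 3 with $a_0=0$ for those $n$ with $p\le n^{3/4}$, and Lemma 4 for the other $n$. Then apply Lemma 2. For Theorem 2(i), use Lemmas 2 and 3 with $r_n=h^2b_n$, so that $a_0=(1-\rho)h^2$. Here $r_n\ll p/n$ because $p\gg\sqrt n$.

For Theorem 1(iii), take $H_t=\omega_tx_tx_t^T$, where recursively

$$w_t^-=x_t^T\Big(\tau^{-1}I_p+\sum_{s<t}(1+\omega_s)x_sx_s^T\Big)^{-1}x_t,\qquad\omega_t=\max\Big\{\frac1a-\frac1{w_t^-},\,0\Big\}.$$

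By the Sherman–Morrison formula, $w_t=\min(a,w_t^-)$. The ratio $w_t^-/\tau$ is at least the squared distance of $x_t$ from the span of $x_1,\dots,x_{t-1}$, which is a $\chi^2_{p-t+1}$ variable. Since $\lim n/p<\rho$, a Chernoff bound and a union bound show that all these variables exceed $(1-\rho)p$ with probability tending to one. On this event $w_t=a$ for every $t$. Lemma 2 applies with $w=a$ and $\delta_t=0$, whatever $r_n$ is.

Finally let $\rho=0$, in which case Theorem 1(iii) concerns only $c=\infty$. For the given test, take the sequence of alternatives obtained with $\rho=1/k$, for each $k\ge2$. Choose increasing $n_k$ such that, for $n\ge n_k$, the power along the $k$-th sequence exceeds its bound by at most $1/k$, and the errors in (3.5) are at most $1/k$ with probability at least $1-1/k$. Use the $k$-th sequence for $n_k\le n<n_{k+1}$. The resulting sequence satisfies Assumptions 2 and 3 with $\rho=0$, and the power bounds are continuous in $\rho$. □

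*Proof of Corollary 1.* Use Lemma 4. The formula for $\widehat\beta_t$ gives the stated form, with $\psi_t(l)=x_t^T\Sigma_tx_{t-l}/\sqrt{\rho r_n}$ and with $\mathbf v$ a function of $(X,\beta,\xi_1)$. Writing $\mathbf z=(z_1,\dots,z_n)^T$, we have $\mathbb E[\mathbf v\mathbf v^T|X,\beta]\preceq\mathbb E[\mathbf z\mathbf z^T|X,\beta]$.

By joint normality, $\operatorname{cov}(\mu|X,\beta)\preceq\operatorname{cov}(\mu|X)$, and the latter has norm $o_{\mathbb P}(nr_n)$ by (3.4). Also $\mathbb E[\mu_t|X,\beta]=x_t^TD_t\beta/\tau$ and $\max_t\|D_t/\tau-\rho I_p\|\xrightarrow{P}0$. Averaging over $\beta$ given $X$ shows that $\|\mathbb E[\mu|X,\beta]-\rho X\beta\|^2=o_{\mathbb P}(nr_n)$. Consequently,

$$\lambda_{\max}\big(\mathbb E[\mathbf z\mathbf z^T|X,\beta]\big)\le(\rho+o_{\mathbb P}(1))\,n .$$

Include this bound in the events $A_n$ of Lemma 2, and let $\rho$ decrease to zero as in the preceding proof. □

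*Proof of Remark 1.* Take $H_1=\rho\lambda I_p$ and $H_t=0$ for $t>1$. The proof of $\sum_tw_t/(na)\xrightarrow{P}1$ in Lemma 3 uses only $r_n\ll p/n$. Since $\max_tw_t\le\tau\max_t\|x_t\|^2\xrightarrow{P}0$, the law $\mathbb Q[1+w_t]$ itself belongs to the enlarged null. The rejection probability under $\Pi$ is thus at most $\alpha+o(1)$. Steps 1 and 3 of Lemma 2, and the passage to $\rho=0$, are unchanged. □

### 3.3 Proofs of the upper bounds

Recall that $S=n\|\beta\|^2$ and $G_j=\|g_j\|^2$. Assumption 3 gives

$$\sum_jG_j\ge\|(I-P_Z)X\beta\|^2\ge(1-\rho-o_{\mathbb P}(1))S. \tag{3.8}$$

Let $\mathcal S_n=\{\max(T_1,T_2)\le\log n\}$. A stochastic order statement *on* $\mathcal S_n$ refers to the variable multiplied by the indicator of $\mathcal S_n$. The next lemma shows that, for any controls that pass the screen, the unexplained signal must decline over time.

**Lemma 5** (Forced decline)**.** *Let Assumptions 1 and 2 hold with $c=0$. Suppose that $S=O(p)$, $\sqrt p\,n^{1/4}=O(S)$ and $p^{3/2}n^{-1/2}\ll S$. Then on $\mathcal S_n$, for all $i<k$,*

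$$G_i-G_k\ge(k-i-1)\frac{G_k^2}p-o_{\mathbb P}\Big(\frac{S^2}p\Big).$$

*Proof.* The conditions imply $\sqrt n=O(p)$, $p^{3/4}=O(S)$ and $\widehat\sigma^2\xrightarrow{P}1$. They also imply

$$\sqrt S\log n+S\sqrt{p/n}\ll S^2/p=O(S),\qquad\sqrt p\log n\ll S. \tag{3.9}$$

*Step 1: a change in $g$ lowers its norm.* Let $\Delta=M_{ki}g_i-g_k$ and $W=\bar Z_k-M_{ki}\bar Z_i$. Then

$$\Delta=W\zeta+X_k(U_i^TU_i-I_p)\beta ,$$

and the last term has norm $O_{\mathbb P}(\sqrt{Sp/n})$ by (3.1). On $\mathcal S_n$, the bound on $T_1$ and Lemma 1 give

$$W^Tg_k=W^Te_k-W^T\epsilon_k=O_{\mathbb P}(\log n).$$

Hence $\Delta^Tg_k=o_{\mathbb P}(S^2/p)$ by (3.9). Since $\|M_{ki}\|^2\le1+O_{\mathbb P}(\sqrt{p/n})$, we obtain

$$\|\Delta\|^2=\|M_{ki}g_i\|^2-G_k-2\Delta^Tg_k\le G_i-G_k+o_{\mathbb P}(S^2/p). \tag{3.10}$$

This proves the lemma when $k=i+1$. The bound on $\Delta^Tg_k$, applied with any $j<k$ in place of $i$, also gives

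$$g_k^TM_{kj}g_j=G_k+o_{\mathbb P}(S). \tag{3.11}$$

*Step 2: the change must be large.* Let $i<j<k$. Using $e=\epsilon+g$ and $g_k=M_{ki}g_i-\Delta$,

$$e_k^TM_{kj}e_j=g_k^TM_{kj}g_j-\Delta^TM_{kj}\epsilon_j+\epsilon_k^TM_{kj}e_j+g_i^TM_{ki}^TM_{kj}\epsilon_j .$$

In the third term, substitute $e_j=\epsilon_j+X_j\beta-\bar Z_j\zeta$. Both $M_{kj}(\epsilon_j+X_j\beta)$ and $M_{kj}\bar Z_j$ are known before block $k$. By Lemma 1 the term is $O_{\mathbb P}(\sqrt p+\sqrt S)$.

In the fourth term, substitute $g_i=X_i\beta-\bar Z_i\zeta$. Since $X$ is $\mathcal F_0$-measurable and $i<j$, both $M_{kj}^TM_{ki}X_i\beta$ and $M_{kj}^TM_{ki}\bar Z_i$ are known before block $j$. The term is therefore $O_{\mathbb P}(\sqrt S)$.

On $\mathcal S_n$ the left side is $O_{\mathbb P}(\sqrt p\log n)$. Summing over the $\ell=k-i-1$ intermediate blocks, and using (3.9) and (3.11), we get

$$\Delta^TU_k\sum_{i<j<k}U_j^T\epsilon_j=\ell G_k+o_{\mathbb P}(S).$$

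By Lemma 1 and (3.1), $\|U_k\sum_jU_j^T\epsilon_j\|^2=\ell p\,(1+o_{\mathbb P}(1))$. The Cauchy–Schwarz inequality now yields

$$\|\Delta\|^2\ge\ell G_k^2/p-o_{\mathbb P}(S^2/p).$$

Combining this with (3.10) completes the proof. □

*Proof of Theorem 1(ii).* First let $c=0$. By passing to subsequences, we may assume that either $S/p\to\infty$ or $S=O(p)$.

Suppose $S/p\to\infty$. By Lemma 1,

$$\beta^TX^Te=\|(I-P_Z)X\beta\|^2+O_{\mathbb P}(\sqrt S).$$

So $\|X^Te\|^2\ge(\beta^TX^Te)^2/\|\beta\|^2\ge\{(1-\rho)^2-o_{\mathbb P}(1)\}nS$. Since $\widehat\sigma^2=O_{\mathbb P}(1+S/n)$ and $p\ll\min(S,n)$, we have $T_4\xrightarrow{P}\infty$.

Suppose $S=O(p)$. Then $S\gg nR_n$ forces $p>\sqrt n$ eventually. Hence the conditions of Lemma 5 hold and $S^2/p\gg\sqrt n$. For large $n$ the test rejects outside $\mathcal S_n$, so we work on $\mathcal S_n$.

Lemma 5 and (3.8) give $G_1\ge(1-\rho)S/3-o_{\mathbb P}(S)$. If $G_3\le G_1/2$, then $G_1-G_3\ge G_1/2$. Otherwise Lemma 5 gives $G_1-G_3\ge G_1^2/(4p)-o_{\mathbb P}(S^2/p)$. In both cases $(G_1-G_3)/\sqrt n$ diverges. For $J=3$ the numerator of $T_3$ is $\|e_1\|^2-\|e_3\|^2$, so $T_3$ diverges by (3.3).

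Now let $c>0$, so that $\|\beta\|\to\infty$. We have $\|e\|\ge\|(I-P_Z)X\beta\|-\|\epsilon\|$, and therefore $\widehat\sigma^2\ge(1-\rho-o_{\mathbb P}(1))\|\beta\|^2$. Since $\|Z(\theta-\widehat\theta)\|^2=O_{\mathbb P}(S)$, the true $\theta$ is feasible in $T_5$ with probability tending to one. At $\vartheta=\theta$, the vector in the numerator is

$$X_2\beta^\perp+\epsilon_2-M\epsilon_1,$$

where $\beta^\perp$ is the projection of $\beta$ on the kernel of $X_1$.

By rotation invariance, $\|\beta^\perp\|^2/\|\beta\|^2\xrightarrow{P}1-\rho_1$. The matrix $X_2$ is independent of $\beta^\perp$, and $\|\epsilon_2-M\epsilon_1\|^2=O_{\mathbb P}(n)$. Hence $T_5\le(1-\rho_1)/(1-\rho)+o_{\mathbb P}(1)$, and the test rejects with probability tending to one. □

*Proof of Theorem 2(ii).* The size follows from Proposition 1. Under the alternatives, the conditions of Lemma 5 hold, $S^2/p\sim h^4\sqrt n$ and $S\gg\sqrt n$. Write

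$$\sum_j\pi_jG_j=\sum_{j\le J/2}\pi_j(G_j-G_{J+1-j}).$$

There are $2\pi_j-1$ blocks between block $j$ and block $J+1-j$. We claim that on $\mathcal S_n$,

$$\sum_j\pi_jG_j\ge\frac{(1-\rho)^2h^4\sqrt n}{J^2}\sum_{j\le J/2}\pi_j(2\pi_j-1)-o_{\mathbb P}(\sqrt n). \tag{3.12}$$

By Lemma 5, $G_i-G_k\ge-o_{\mathbb P}(\sqrt n)$ for all $i<k$. If $G_1-G_J>S^{1/2}n^{1/4}$, then (3.12) holds because $S^{1/2}n^{1/4}\gg\sqrt n$. Otherwise all the $G_j$ are within $o_{\mathbb P}(S)$ of one another. By (3.8), each is then at least $(1-\rho)S/J-o_{\mathbb P}(S)$, and Lemma 5 gives (3.12).

We have $\sum_j\pi_j^2=J(J^2-1)/12$ and $\sum_{j\le J/2}\pi_j=J^2/8$. Dividing the leading term of (3.12) by $(2N\sum_j\pi_j^2)^{1/2}$ gives

$$\nu\sqrt{1-J^{-2}}\Big(1-\frac{3J}{2(J^2-1)}\Big)\ge\nu\Big(1-\frac3{2J}-\frac1{J^2}\Big)\ge\nu\Big(1-\frac2J\Big).$$

By (3.3), on $\mathcal S_n$,

$$\widehat\sigma^2T_3\ge\frac{\sum_j\pi_j\|\epsilon_j\|^2}{(2N\sum_j\pi_j^2)^{1/2}}+\Big(1-\frac2J\Big)\nu-o_{\mathbb P}(1).$$

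The first term on the right converges in distribution to $\mathcal N(0,1)$, and $\widehat\sigma^2\xrightarrow{P}1$. The test accepts only if $\mathcal S_n$ occurs and $T_3\le\Phi^{-1}(1-\alpha)$. This has probability at most $\Phi(\Phi^{-1}(1-\alpha)-(1-2/J)\nu)+o(1)$. □
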